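# PAIRING OPPOSITE PERTURBATIONS TO SHOW THAT REPEATED SAMPLING IMPROVES ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that measures its input once cannot have an error rate below the Bayes risk, but a majority vote over repeated measurements can. Zhou and Lopresti showed that, for symmetric noise, the net improvement due to voting is positive under two conditions on the underlying distributions. This paper gives a proof of a few lines, obtained by fixing the noise value and comparing it with its negative. One argument covers Gaussian and general symmetric noise, with bounded or unbounded support, and it uses only the first of the two conditions.

## INTRODUCTION

Recognition errors have two sources. An object may really resemble the members of another class, or noise may make it appear to. Measuring the object several times and voting removes errors of the second kind. It also removes the lucky cases in which noise had cancelled an error of the first kind. The question is which effect is larger.

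Zhou and Lopresti [6] call the difference between the two effects the net improvement, $\Delta(A)$. Their main result is that $\Delta(A)>0$. This is their Theorem 2 for Gaussian noise and their Theorem 4 for arbitrary symmetric noise. The Gaussian proof writes $\Delta(A)$ as an integral involving the error function and then treats three cases. Bell-shaped densities are handled pointwise, and bounded support by the second mean value theorem for integrals. Unbounded support requires a truncation and a limit, which loses the strict inequality, so a further hypothesis is added to recover it. For general symmetric noise, the proof is deferred to a technical report [7].

In what follows, the general theorem is proved directly from the definitions, without the further hypothesis. The whole argument is the proof of Theorem 2 below, which depends on no other theorem of this paper or of [6]. The remaining results are complements. The comparison is with [6], which contains the only earlier proof I have seen. I have not had access to the report [7] or to the later journal article [8].

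## PRELIMINARIES

The model is that of [6]. There are two classes, $A$ and $B$, and one real feature. Translate the feature so that the Bayes decision boundary is at $0$, with negative observations labeled $A$ and positive ones labeled $B$.

A random object of class $A$ has a *hidden value* $X$ with density $p$. A measurement returns $X+N$, where the *noise* $N$ is independent of $X$ and has density $p_N$. Throughout, the noise is *symmetric*:

$$p_N(-c)=p_N(c).$$

Zero-mean Gaussian noise is a special case. Repeated measurements of an object share the same $X$ and have independent copies of $N$. The events $X=0$ and $X+N=0$ have probability zero and will be ignored.

The *Bayes mis-classification rate* for class $A$ is $Pr(\epsilon\mid A)=Pr(X+N>0)$, and the *intrinsic error rate* is $Pr(X>0)$. For $c\ge0$, put

$$H(c)=Pr(-c<X<0)-Pr(0<X<c).$$

The basic hypothesis is that, within any given distance of the boundary, class $A$ has more mass on its own side:

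$$H(c)>0\qquad\text{for all }c>0. \tag{1}$$

This is Equation (5) of [6], and also the first condition of Theorem 4 there. Finally, $p$ is *bell-shaped* with peak $\mu$ if $p(x_1)>p(x_2)$ whenever $|x_1-\mu|<|x_2-\mu|$.

## AN APPROACH FOR COMPARING GAINS AND LOSSES

The analysis in [6] fixes an object and asks how often noise carries it across the boundary. We instead fix the noise and ask which objects it carries across. For $c>0$ the answer is an interval:

| Noise value | Hidden values carried across | Effect of removing the noise |
|---|---|---|
| $+c$ | $-c<X<0$ | an error is corrected |
| $-c$ | $0<X<c$ | a lucky success is lost |

Symmetry gives the two rows equal weight, and hypothesis (1) says that the first interval holds more objects than the second.

## ANALYSIS I – SYMMETRIC NOISE DISTRIBUTIONS

Following [6], the *correction* $C(A)$ is the probability that the hidden value is on the correct side while the observation is on the wrong side. The *damage* $D(A)$ is the probability of the reverse, and the *net improvement* is their difference:

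$$C(A)=Pr(X<0<X+N),\qquad D(A)=Pr(X+N<0<X),$$

$$\Delta(A)=C(A)-D(A).$$

For Gaussian noise, these two probabilities are the double integrals (2) and (3) of [6]. Their relation to the limit of majority voting is verified in Analysis II.

## PROPERTIES OF $\Delta(A)$ FOR SYMMETRIC NOISE

The first theorem recovers Theorems 1 and 3 of [6]. The second is the main result, and contains Theorems 2 and 4 of [6].

**Theorem 1** *The net improvement is $\Delta(A)=Pr(\epsilon\mid A)-Pr(X>0)$.*

**Proof:** Add $Pr(X>0,\ X+N>0)$ to both $C(A)$ and $D(A)$. The first becomes $Pr(X+N>0)$ and the second becomes $Pr(X>0)$. □

**Theorem 2** *For any hidden density and any independent symmetric noise,*

$$\Delta(A)=\int_0^\infty H(c)\,p_N(c)\,dc. \tag{2}$$

*Consequently $\Delta(A)>0$ whenever (1) holds, and in particular whenever $p$ is bell-shaped with peak $\mu<0$.*

**Proof:** The correction event is $-N<X<0$, which requires $N>0$. The damage event is $0<X<-N$, which requires $N<0$. Since $X$ and $N$ are independent, conditioning on $N$ gives

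$$C(A)=\int_0^\infty Pr(-c<X<0)\,p_N(c)\,dc,\qquad D(A)=\int_0^\infty Pr(0<X<c)\,p_N(-c)\,dc.$$

Subtracting and using $p_N(-c)=p_N(c)$ yields (2). Under (1), the function $H$ is positive on $(0,\infty)$, where $p_N$ has mass $\frac12$, so $\Delta(A)>0$.

If $p$ is bell-shaped with peak $\mu<0$, then for each $x>0$ the point $-x$ is nearer to $\mu$ than $x$ is. Thus $H(c)=\int_0^c[p(-x)-p(x)]\,dx>0$, which is (1). □

With the boundary at $0$, the second condition in [6] asks for some $r>0$ such that

$$\int_r^\infty [p(-x)-p(x)]\,Pr(N>x)\,dx\ \ge\ 0.$$

The proof did not use this condition, and it now follows from (1). Indeed, as $r\to0$ the integral tends to $C(A)-D(A)$, which is positive by Theorem 2.

Hypothesis (1) is also necessary, up to a null set, if $\Delta(A)$ is to be positive for every symmetric noise density. If $H\le0$ on a bounded set $E\subset(0,\infty)$ of positive measure, then (2) gives $\Delta(A)\le0$ for noise uniform on $E\cup(-E)$.

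## ANALYSIS II – THE LIMIT OF MAJORITY VOTING

This section checks when $\Delta(A)$ is the gain that voting actually attains. Let $e_m$ be the error rate on class $A$ of a majority vote over $2m+1$ measurements, so that $e_0=Pr(\epsilon\mid A)$. Let $a\ge0$ be the largest number with $Pr(|N|<a)=0$. We have $a=0$ for Gaussian noise, and for any noise that gives positive probability to every neighborhood of zero.

**Theorem 3** *As $m\to\infty$, the gain $e_0-e_m$ tends to $\Delta(A)-\frac12H(a)$. In particular, it tends to $\Delta(A)$ when $a=0$.*

**Proof:** Given $X=x$, the votes are independent, and each is wrong with probability $Pr(N>-x)$. This is greater than $\frac12$ for $x>a$ and less than $\frac12$ for $x<-a$. By the law of large numbers, the probability of a wrong majority tends to $1$ and to $0$, respectively. For $|x|\le a$ each vote is a fair coin, and hence so is the majority. Bounded convergence gives

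$$e_m\ \to\ Pr(X>a)+\tfrac12Pr(|X|\le a)=Pr(X>0)+\tfrac12H(a).$$

Now apply Theorem 1, noting that $H(0)=0$. □

Suppose that class $A$ satisfies (1), that class $B$ satisfies its mirror image, and that $a=0$ for both noise distributions. By Theorems 2 and 3, every sufficiently large odd number of votes lowers the error rate on both classes. The overall error rate then falls below the single-measurement Bayes risk.

The proviso $a=0$ is not stated in [6]. It is not needed for $\Delta(A)>0$, but without it $\Delta(A)$ may differ from the gain due to voting. For example, let $X$ be uniform on $(-1,0)$ and $N$ uniform on $(-2,-1)\cup(1,2)$. Then (1) holds and $\Delta(A)=\frac12$, yet every vote is a fair coin and $e_m=\frac12$ for all $m$.

## BOUNDS ON $\Delta(A)$

The general upper bound of [6], Theorem 5 there, can be read from the same formula.

**Theorem 4** *For any symmetric noise, $\Delta(A)\le\frac12Pr(X<0)\le\frac12$.*

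**Proof:** In (2), we have $H(c)\le Pr(X<0)$ and $\int_0^\infty p_N(c)\,dc=\frac12$. □

## CONCLUSIONS

The net improvement from repeated sampling is half the average of $H$ over the magnitude of the noise. Since the hypothesis says that $H$ is positive, the theorem follows at once. No error function, mean value theorem, truncation or tail condition is required.

The model, the main theorem, hypothesis (1) and the observation that $p(-x)>p(x)$ for bell-shaped densities are due to Zhou and Lopresti [6]. In analytic terms, (2) is their integral taken in the other order. That interchange is a classical device. It underlies Hardy's lemma on integration against a decreasing weight [1, Chapter 2], although the lemma is not invoked here. The contribution of this paper is to notice that, when one conditions on the noise from the outset, the hypothesis itself appears as the integrand.

The limiting argument in Theorem 3 is that of Condorcet's jury theorem [3], averaged over objects. Liu [5] records this averaged limit for an arbitrary distribution of success probabilities. Liu also pairs each success probability $q$ with $1-q$, and shows that accuracy is nondecreasing in the number of votes when the better member of every pair has at least as much mass. That pointwise assumption is the counterpart of the bell-shaped case, whereas (1) compares only cumulative masses.

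Finally, $\Delta(A)$ concerns the limit of many votes, and no claim is made here that each additional pair of votes helps. Finite majorities are studied by Lam and Suen [4], and populations on which accuracy is not monotone in the number of votes are given in [2, 5].
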